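# List Update with Request-Specific Maximum Delay: The Price of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

In list update with per-page maximum delay, an access clears a page's pending requests and pays the largest of their waiting penalties. Lu, Ren, and Liu proved the competitive factor $3+2\kappa$ under either of two conditions on request-specific penalties. We determine the asymptotically optimal deterministic factor under each condition. The two answers are doubly exponentially far apart.

If every penalty lies within a factor $\kappa$ of a superadditive page baseline, the optimal deterministic factor over all list lengths is $\kappa+\Theta(\sqrt\kappa)$. For one page it is exactly $\kappa+1$, and no randomized algorithm achieves less than $\kappa$.

If every penalty is superadditive and at most $\kappa$ times each earlier penalty of its page, the optimal deterministic factor is $(1+o(1))\log_2\log_2\kappa$ as $\kappa\to\infty$. The lower bound needs only one page and linear weights in $[1,\kappa]$. Hence arbitrary linear weights admit no constant deterministic factor.

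All lower bounds apply to algorithms that learn each penalty function on arrival. The upper bounds assume that $\kappa$ is known, and they allow hard deadlines.

## 1 Introduction

Postponing an access to a list lets several requests share it. In the model of Lu, Ren, and Liu [6], requests for one page also share their waiting charge, since only the largest penalty is paid. When all requests of a page have the same superadditive penalty, their threshold rule with move-to-front (MTF) is $5$-competitive.

Requests for one page may differ in urgency. For this case, [6] gives two sufficient conditions, each with a parameter $\kappa$. The *envelope* condition keeps all penalties within a factor $\kappa$ of a common baseline. The *domination* condition limits how far a later penalty may exceed an earlier one. Both give factor $3+2\kappa$. That paper also shows that its rule fails for unrestricted linear weights, and leaves open whether another algorithm succeeds.

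We ask how much of the dependence on $\kappa$ is unavoidable. To our knowledge, the best previous lower bound for general deterministic algorithms under either condition was $2$.

### 1.1 Our contributions

- **Linear loss under an envelope.** The coefficient of $\kappa$ can be reduced from two to one, and no further, even with randomization. Deterministic algorithms pay exactly one additional unit on one page and an additional $\Theta(\sqrt\kappa)$ on long lists.
- **Doubly logarithmic loss under domination.** We give a deterministic lower bound of $(1-o(1))\log_2\log_2\kappa$ and a matching algorithm for lists of every length. The lower bound answers the question on linear weights negatively for deterministic algorithms.
- **A sharper list comparison.** Both upper bounds use a new inequality for delayed MTF schedules. It lowers the coefficient of unmarked accesses in the coupling of [6] from two to any number above one.

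### 1.2 Our techniques: what a long wait costs

**Why knowing the penalties does not help.** An envelope permits penalties that rise with slope $\kappa$ and later return to slope one. An algorithm could try to wait until the steep part is over. We let further requests, with longer steep parts, arrive at random during that wait. Every online policy then pays almost $\kappa$ per unit of pending time in expectation. Yet almost every instant lies in some interval that these requests happen to miss. An offline schedule uses those intervals and pays almost one.

**Why domination is easier.** A superadditive penalty cannot flatten out. Within one offline wait, a steep request can therefore occur only near the end. Our algorithm detects increases in steepness and responds by occasionally raising its threshold. There are only about $\log\kappa$ relevant steepness levels, and binary counters handle them at a further logarithmic cost.

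**Why ranks replace inversions.** The inversion potential charges an access twice when the comparator has not yet served its request. That would double both leading constants. We instead compare each page's online rank with a multiple of its offline rank.

### 1.3 What the guarantees compare

The benchmark is the unrestricted offline optimum. Our upper bounds are strict. Our lower bounds allow an additive constant that depends on $\kappa$ and the list length. In the table, $L=\log_2\log_2\kappa$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Envelope, deterministic, one page | $\kappa+1$ | $\kappa+1$ |
| Envelope, deterministic, all list lengths | $\kappa+\frac12+\sqrt{\kappa+\frac14}$ | $\kappa+4+2\sqrt{2\kappa+4}$ |
| Envelope, randomized | $\kappa$ | $\kappa+4+2\sqrt{2\kappa+4}$ |
| Domination, deterministic, $\kappa\to\infty$ | $L-O(\log L)$ | $L+O(\sqrt L\log L)$ |

The envelope upper bound for general lists improves on $3+2\kappa$ for $\kappa\ge12$. We do not improve the factor $5$ at $\kappa=1$.

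### 1.4 Related work and model distinctions

**List update with waiting.** MTF is $2$-competitive when requests must be served immediately [9]. Azar, Lewkowicz, and Vainstein [2] study additive delays when one scan serves a whole prefix. Ai, Li, and Stein [1] require a separate access for every request. They prove factor $5$ for additive delays, and a lower bound of $2+\sqrt3$ for deterministic algorithms that do not know future delay. Neither model takes a maximum over different penalties.

**Acknowledgments and permits.** With one page, our problem is a form of TCP acknowledgment [5]. Bhore, Pawłowski, and Umboh [3] prove that the deterministic ratio for general monotone batch penalties is $\Theta(\log n)$ on $n$ requests. Their lower bound comes from Meyerson's parking permit problem [8]. These are the closest earlier lower bounds. They do not confine penalties to a given envelope or to linear functions. Our nested intervals, of which the offline schedule exploits the rare favorable ones, are inspired by Meyerson's randomized construction.

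**Borrowed tools.** The marks, the credit at offline rank, and the separation of list costs from waiting costs come from [6]. Potentials that compare an item's two ranks up to a constant factor appear in [2, 4]. Our counters are a weighted relative of the restart sequence of Luby, Sinclair, and Zuckerman [7].

**Organization.** Sections 2–4 give the model, the theorems, and the algorithms. Sections 5–8 contain the proofs.

## 2 The Model and Its Two Conditions

A list holds $m$ pages. Request $v$ names a page and arrives at time $a_v$. It has a continuous nondecreasing penalty $f_v$ with $f_v(0)=0$, and possibly a hard deadline. The algorithm learns all of this on arrival. Arrivals precede actions at the same time.

Accessing a pending page at time $t$ clears its requests and costs its rank plus $\max_v f_v(t-a_v)$ over those requests. The page may then move forward for free. Other adjacent exchanges cost one. Every request must eventually be served.

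An *episode* runs from an arrival at a nonpending page to the next access of that page. For the algorithm $A$, let $C_A$ be the access and exchange cost, and let $D_A$ be the waiting cost. Define $C_O$ and $D_O$ likewise for a comparator $O$ with the same initial list.

A function $f$ is *superadditive* if $f(x+y)\ge f(x)+f(y)$. The conditions of [6], for a known $\kappa$, are as follows.

- **Envelope.** Each page $p$ has a continuous, nondecreasing, unbounded, superadditive function $F_p$ with $F_p(0)=0$. Every request $v$ for $p$ satisfies $F_p\le f_v\le\kappa F_p$.
- **Domination.** Every $f_v$ is unbounded and superadditive. If $u$ and $v$ request the same page and $a_u\le a_v$, then $f_v\le\kappa f_u$.

An algorithm is $R$-competitive if $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}+b$ on every fixed finite input, where $b$ may depend on $m$ and $\kappa$. It is *strictly* $R$-competitive if $b=0$.

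## 3 Waiting Inside an Envelope

**Theorem 3.1 (Envelope).** *Let $\kappa>1$ and assume the envelope condition.*

*(a) For every list length, no randomized algorithm has competitive ratio below $\kappa$ against an oblivious adversary.*

*(b) For one page, the optimal deterministic ratio is exactly $\kappa+1$.*

*(c) No deterministic algorithm has a ratio below $\kappa+\frac12+\sqrt{\kappa+\frac14}$ for all list lengths. Some deterministic algorithm is strictly $(\kappa+4+2\sqrt{2\kappa+4})$-competitive for all list lengths.*

*The lower bounds use $F_p(x)=x$ and no deadlines.*

The upper bounds use the rule of [6]: access a page when a deadline expires or its penalty reaches $\beta$ times its current rank, and move it to the front. On one page we take $\beta=\kappa$. On general lists we take $\beta=\Theta(\sqrt\kappa)$, whereas [6] takes $2\kappa/3$.

## 4 Waiting Under Domination

**Theorem 4.1 (Domination).** *Let $L=\log_2\log_2\kappa$. As $\kappa\to\infty$, the following hold under the domination condition.*

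*(a) Some deterministic algorithm is strictly $(L+O(\sqrt L\log L))$-competitive for all list lengths.*

*(b) Every deterministic algorithm has ratio at least $L-O(\log L)$. This holds already on one page, without deadlines, for penalties $f_v(x)=w_vx$ with $w_v\in[1,\kappa]$.*

In particular, the optimal deterministic ratio for linear weights in $[1,\kappa]$ is $(1+o(1))L$. With unrestricted positive weights, it is unbounded.

An envelope whose individual penalties are superadditive satisfies domination, because $f_v\le\kappa F_p\le\kappa f_u$. The linear loss in Theorem 3.1 thus comes from requests that lack the superadditivity of their baseline.

### 4.1 Raising the next threshold

An online episode of length $x>0$, served at rank $k$, has *density* $k/x$. An *amplifier* with base $G\ge2$ reads the successive episodes of one page and outputs a bonus after each.

Put $u=\lceil\sqrt{\log_2G}\,\rceil$. The amplifier has a bucket for each integer and a counter for each nonnegative integer, all initially zero. Each integer exponent $j\ge0$ belongs to counter $\lfloor j/u\rfloor$. An episode of length zero is ignored and has output zero. Any other episode is processed as follows.

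1. Compute its *class* $c=\lfloor\log_G(k/x)\rfloor$, and add $k$ to bucket $c$.
2. Empty every nonempty bucket of index at most $c-2$. The content of each is a *packet*.
3. For each packet $\mu$ in turn, add $\mu$ to every counter $i$ with $2^{iu}\le G\mu$. Exponent $j$ *fires* if its counter passes a multiple of $2^j$, meaning that $\lfloor\text{value}/2^j\rfloor$ increases. The packet earns $2^{j+1}$ for the largest firing $j$.
4. Output the total earnings of these packets.

Packets are positive integers, so exponent zero fires for every packet.

**The algorithm.** Assume $L\ge4$. Each page runs two amplifiers, with bases $G_1=2^L$ and $G_2=L$. Let $X_1$ and $X_2$ be their outputs after the page's previous episode, initially zero. Access the page when one of its deadlines expires or its maximum pending penalty reaches

$$\text{current rank}+\frac{X_1}{\sqrt L}+X_2. \tag{4.1}$$

Then move it to the front. Thresholds are recomputed after every access. The rule never uses future values of a penalty.

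### 4.2 What the bounds leave to improve

The coefficient of $\sqrt\kappa$ in Theorem 3.1(c) remains between $1$ and $2\sqrt2$. We do not know whether randomization removes that term, or how much it helps under domination.

## 5 The online comparison

We use the marks of [6]. At each time, account for arrivals first, then the actions of $O$, then those of $A$. An online episode becomes *marked* when $O$ accesses its page, and stays marked until it ends. Let $B_A$ be the sum of the ranks at which unmarked episodes are served.

### 5.1 A coupling by ranks

**Lemma 5.1 (Rank coupling).** *Suppose $A$ moves every accessed page to the front and makes no paid exchanges. For every $\lambda\ge1$,*

$$(1-1/\lambda)\,C_A\le B_A+2\lambda C_O.$$

*Proof.* Let $k_p$ and $\ell_p$ be the ranks of $p$ in $A$ and $O$. Define

$$\Psi=\sum_p(k_p-\lambda\ell_p)^++\lambda\sum_{p\text{ marked}}\ell_p.$$

This is nonnegative and initially zero. Arrivals do not change it.

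Suppose $A$ accesses $p$ at rank $k$. The term of $p$ in the first sum becomes zero. If $p$ was marked, its two terms together fall by $(k-\lambda\ell_p)^++\lambda\ell_p\ge k$.

Each page $q$ passed by $p$ gets a new rank of at most $k$. Its term rises by at most one, and rises only if $\lambda\ell_q<k$. Fewer than $k/\lambda$ pages satisfy that inequality. Hence

$$k\cdot\mathbf 1[p\text{ marked}]+\Delta\Psi\le k/\lambda.$$

An exchange by $O$ raises each of the two parts of $\Psi$ by at most $\lambda$. An access by $O$ at rank $\ell$, followed by a move of $h$ positions, can be counted as $h$ exchanges followed by an access at rank $\ell-h$. It raises $\Psi$ by at most $2\lambda h+\lambda(\ell-h)\le2\lambda\ell$.

Summing over all actions gives $C_A-B_A\le C_A/\lambda+2\lambda C_O$. ∎

**Proposition 5.2 (Transfer).** *If in addition $D_A\le\beta C_A$ and $B_A\le\eta D_O$ with $\eta>2$, then*

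$$\mathrm{ALG}\le\frac{(1+\beta)\eta^2}{\eta-2}\,(C_O+D_O).$$

*Proof.* With $\lambda=\eta/2$, the lemma gives $(1-2/\eta)C_A\le\eta(C_O+D_O)$. Now use $\mathrm{ALG}\le(1+\beta)C_A$. ∎

### 5.2 Threshold rules

The following observations from [6] apply to both algorithms. During an episode, the threshold is positive, bounded, and nondecreasing, since other accesses can only push the page back. The maximum penalty is continuous and grows without bound. So every episode ends, and its penalty never exceeds its threshold.

An episode ended by a deadline is marked, because $O$ must meet that deadline too. Thus an unmarked episode pays exactly its threshold. It lies inside one comparator episode of the same page, and all its requests belong to that comparator episode.

*Proof of the upper bounds in Theorem 3.1.* The rule gives $D_A\le\beta C_A$. Consider a comparator episode $J$ of page $p$ with penalty $P$. Let the unmarked episodes inside it have lengths $x_i$ and service ranks $k_i$. Then

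$$\beta\sum_ik_i\le\kappa\sum_iF_p(x_i)\le\kappa F_p(|J|)\le\kappa P.$$

Hence $B_A\le(\kappa/\beta)D_O$.

For one page, take $\beta=\kappa$. Distinct marked episodes contain distinct comparator accesses, so $C_A-B_A\le C_O$. Therefore $\mathrm{ALG}\le(1+\kappa)(C_O+D_O)$.

For general lists, take $\eta=2+\sqrt{2\kappa+4}$ and $\beta=\kappa/\eta$. Proposition 5.2 gives the factor $\eta(\eta+\kappa)/(\eta-2)=\kappa+4+2\sqrt{2\kappa+4}$. ∎

## 6 Lower bounds under an envelope

### 6.1 Signals and fillers

Fix $m$, a number $\varepsilon\in(0,1/2)$, and a step $\delta$ with $1/\delta$ a positive integer. Choose an integer

$$M\ge\max\{4\kappa/\varepsilon^2,\ 2m/\varepsilon\}.$$

Let $K$ be any integer large enough that $(1-2^{1-M})^K\le\varepsilon/\kappa$, and put $T=M^{K+1}$.

A request of *level* $j\in\{0,\dots,K\}$ has penalty

$$f^{(j)}(x)=\max\{x,\ \kappa\min(x,h_j)\},\qquad h_j=M^{j+2}/\kappa.$$

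These functions lie between $x$ and $\kappa x$. Note that $h_K\ge T$.

For each $1\le j\le K$ and each nonnegative multiple $t$ of $M^j$, toss an independent fair coin. If it shows heads and $t<T$, every page receives a level-$j$ request at time $t$. Call these requests *signals*. Coins at later times serve only the analysis.

Level-zero requests, called *fillers*, arrive at the multiples of $\delta$ in $[0,T)$. In the *oblivious input*, every page receives one at each such time. In the *adaptive input*, a page receives one only if it is not pending online just before that time. For a deterministic algorithm, each outcome of the coins makes the adaptive input a fixed finite input.

### 6.2 The two prices of waiting

**Lemma 6.1 (Online waiting).** *Let $U$ be the online pending time within $[0,T]$, summed over pages. On either input, every online algorithm satisfies*

$$\mathbb E D_A\ge(1-2\varepsilon)\kappa\,\mathbb EU.$$

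*Proof.* Fix a page and a possible arrival time $a$. If an online episode of that page starts at $a$, let $H$ be its penalty and let $x$ be the length of its part within $[0,T]$. Otherwise put $H=x=0$.

For $1\le j\le K$, put $\sigma_j=\varepsilon h_{j-1}$. Let $Z_j$ be the time from $a+\sigma_j$ to the first strictly later level-$j$ coin that shows heads. We claim that

$$H\ge\kappa\Big((1-\varepsilon)x-\sum_{j=1}^KZ_j\,\mathbf 1[x>\sigma_j]\Big). \tag{6.1}$$

If $x\le h_0$, the oldest request already gives $H\ge\kappa x$. Otherwise choose $j$ with $h_{j-1}<x\le h_j$, so that $\sigma_j<\varepsilon x$. If $\sigma_j+Z_j\ge x$, the right side of (6.1) is nonpositive. In the remaining case, a level-$j$ signal joins the episode. At time $a+x$, its age is $x-\sigma_j-Z_j\le h_j$, and its penalty is $\kappa$ times that age. This proves the claim.

The event $x>\sigma_j$ depends only on the algorithm's randomness and the coins up to time $a+\sigma_j$. It is therefore independent of $Z_j$. Moreover,

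$$\mathbb EZ_j\le2M^j=\frac{2\kappa\sigma_j}{\varepsilon M}\le\frac{\varepsilon\sigma_j}{2}.$$

The numbers $\sigma_j$ grow with ratio $M\ge2$, so those below $x$ sum to at most $2x$. The sum in (6.1) thus has expectation at most $\varepsilon\,\mathbb Ex$. Add the resulting inequalities over all pages and all $a$. ∎

Accessing one page at every multiple of $M$ in $[0,T]$ has access cost at most

$$m(T/M+1)\le\varepsilon T. \tag{6.2}$$

**Lemma 6.2 (Offline waiting).** *On either input, an offline schedule can serve all requests of a given page at expected cost at most $(1+2\varepsilon)T$. It need not move the page, and the bound holds whatever the page's ranks are.*

*Proof.* For $1\le j\le K$, a *level-$j$ block* is an interval between consecutive multiples of $M^{j+1}$ in $[0,T]$. Call it *quiet* if the $M-1$ level-$j$ coins in its interior all show tails.

That interior contains no coin of a higher level. Hence every request arriving in the interior of a quiet level-$j$ block has level at most $j-1$. At the end of the block, its penalty is at most

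$$\max\{M^{j+1},\ \kappa h_{j-1}\}=M^{j+1},$$

which is the length of the block.

Serve the page, if pending, at every multiple of $M$ in $[0,T]$ that is not interior to a quiet block. Two consecutive such times bound either a maximal quiet block or a cell of length $M$ that lies in no quiet block. The maximal quiet blocks contribute total penalty at most $T$.

Each remaining cell contributes at most $\kappa M$. A fixed cell lies in one block of each level, and these $K$ blocks are quiet independently, each with probability $2^{1-M}$. The cell remains with probability at most $\varepsilon/\kappa$. So the remaining cells contribute at most $\varepsilon T$ in expectation. Finally, (6.2) bounds the access cost. ∎

Let $N$ count the online accesses before time $T$. All pages are pending at time zero. After each access, the page stays nonpending for at most $\delta$ time within $[0,T]$. Thus $U\ge mT-\delta N$, and

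$$\mathbb E\,\mathrm{ALG}\ge(1-2\varepsilon)\kappa mT+\mathbb EC_A-\kappa\delta\,\mathbb EN. \tag{6.3}$$

### 6.3 Randomized algorithms and one page

*Proof of Theorem 3.1(a).* Use the oblivious input with $\delta\le1/\kappa$. Since $C_A\ge N$, inequality (6.3) gives $\mathbb E\,\mathrm{ALG}\ge(1-2\varepsilon)\kappa mT$. Lemma 6.2 gives $\mathbb E\,\mathrm{OPT}\le(1+2\varepsilon)mT$. Letting $K\to\infty$ absorbs any additive constant. Then let $\varepsilon\to0$. ∎

*Proof of the lower bound in Theorem 3.1(b).* Use the adaptive input with $m=1$ and $\delta\le\varepsilon/\kappa$. Put $c=\mathbb EC_A/T$. By (6.3),

$$\mathbb E\,\mathrm{ALG}/T\ge(1-2\varepsilon)(\kappa+c).$$

Each filler after time zero follows its own online access. All other requests arrive at multiples of $M$. Serving everything on arrival therefore costs at most $C_A+\varepsilon T$. Together with Lemma 6.2, this gives

$$\mathbb E\,\mathrm{OPT}/T\le\min\{1,c\}+2\varepsilon\le(\kappa+c)\Big(\frac1{\kappa+1}+2\varepsilon\Big).$$

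An $R$-competitive algorithm must have $1-2\varepsilon\le R\big(1/(\kappa+1)+2\varepsilon\big)+b/T$. Let $K\to\infty$ and then $\varepsilon\to0$. ∎

### 6.4 Long lists

*Proof of the lower bound in Theorem 3.1(c).* Use the adaptive input with $\delta=1$. Put $c=\mathbb EC_A/(mT)$.

First we show that $N$ is negligible. Let $n_i$ be the number of online accesses during $[i,i+1)$. They concern distinct pages, because all arrivals occur at integer times. Consider any two of these pages. The one that starts the interval behind is either accessed while behind the other, or passes it by a paid exchange. Different pairs account for different units of cost, and each access costs one further unit. So accesses and exchanges in the interval cost at least $n_i^2/2$.

Summing $n_i\le n_i^2/(2\sqrt m)+\sqrt m/2$ over $i<T$ gives

$$N\le(C_A+mT)/\sqrt m. \tag{6.4}$$

With (6.3), this implies

$$\frac{\mathbb E\,\mathrm{ALG}}{mT}\ge\Big(1-2\varepsilon-\frac\kappa{\sqrt m}\Big)(\kappa+c). \tag{6.5}$$

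Now form a set $Y$ by including each page independently with probability $s$. The input does not depend on $Y$. The comparator first moves $Y$ to the front, preserving its internal order, at cost at most $m^2$. It serves the other pages as in Lemma 6.2.

On $Y$, the comparator copies the algorithm with a lag. At each integer time $i+1<T$, it replays the online operations of $[i,i+1)$, in order and restricted to $Y$. Thus it copies exchanges between two pages of $Y$. It also copies accesses to pages of $Y$, with their free moves relative to $Y$.

A page receives a filler at time $i+1$ exactly when it was accessed online during $[i,i+1)$. So every copied access is legal, and the copied accesses serve these fillers on arrival. Signals and initial fillers for $Y$ are served on arrival by extra accesses without moves. By (6.2), those cost at most $\varepsilon T$ per page.

Averaged over $Y$, copying an exchange costs $s^2$, and copying an access at rank $k$ costs $s+s^2(k-1)$. Therefore

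$$\mathbb E\,\mathrm{OPT}\le(1-s)mT+s^2\,\mathbb EC_A+\mathbb EN+2\varepsilon mT+m^2.$$

Let $\rho=\kappa+\frac12+\sqrt{\kappa+\frac14}$, which satisfies $\rho-\sqrt\rho=\kappa$. Choose $s=1/\sqrt\rho$. Then $1-s=\kappa/\rho$ and $s^2=1/\rho$, so (6.4) yields

$$\frac{\mathbb E\,\mathrm{OPT}}{mT}\le\Big(\frac1\rho+\frac1{\sqrt m}+2\varepsilon+\frac mT\Big)(\kappa+c).$$

Compare this with (6.5), and let $K\to\infty$ and then $\varepsilon\to0$. On $m$ pages, the competitive ratio is at least

$$\frac{1-\kappa/\sqrt m}{1/\rho+1/\sqrt m}.$$

This tends to $\rho$ as $m\to\infty$. ∎

## 7 The algorithm under domination

### 7.1 The cost of the bonuses

**Lemma 7.1 (Bonus budget).** *The total output of an amplifier with base $G$ is at most $\log_2G+O(\sqrt{\log G})$ times the total rank of the episodes it reads.*

*Proof.* Put $\omega_j=2$ if $u$ divides $j$, and $\omega_j=1$ otherwise. Suppose a packet's largest firing exponent is $j^*$ and belongs to counter $i$. Then all exponents from $iu$ to $j^*$ fire, and

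$$2^{j^*+1}=\sum_{j=iu}^{j^*}\omega_j2^j.$$

It therefore suffices to charge $\omega_j2^j$ whenever exponent $j$ fires.

Let $y_j$ be the value of that exponent's counter modulo $2^j$. When $\mu$ is added to the counter,

$$2^j\,\mathbf 1[j\text{ fires}]+\Delta y_j\le\min\{\mu,2^{j+1}\}.$$

Use $\sum_j\omega_jy_j$ as a potential. It is nonnegative and initially zero.

A packet $\mu$ affects only exponents with $2^j<2^uG\mu$. Those with $2^j\le\mu$ have total amortized charge at most $8\mu$. The others form a run of at most $\log_2G+u+1$ consecutive integers. Their amortized charge is at most

$$\big((\log_2G+u+1)(1+1/u)+1\big)\mu=\big(\log_2G+O(\sqrt{\log G})\big)\mu.$$

The packets sum to at most the total rank read. ∎

Each output enters at most one episode's threshold. By (4.1),

$$D_A\le\big(\sqrt L+O(\log L)\big)C_A. \tag{7.1}$$

### 7.2 Inside one comparator episode

Fix a comparator episode $J$ that ends at time $z$ and has penalty $P$. Let $I_1,\dots,I_n$ be the unmarked online episodes of its page inside it, in order. They are consecutive online episodes of that page, since $O$ does not access the page between them.

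Write $I_i=[a_i,t_i]$. Let $x_i>0$ be its length, $k_i$ its service rank, and $d_i=k_i/x_i$ its density. Put $\tau_i=z-a_i$. The penalty $\theta_i$ of $I_i$ equals its threshold and is at most $P$. Consequently $k_i\le\theta_i\le P$, and the outputs after each of $I_1,\dots,I_{n-1}$ satisfy

$$X_1\le\sqrt L\,P,\qquad X_2\le P. \tag{7.2}$$

Call $\sum_{i\in S}k_i$ the *mass* of a set $S$ of indices. Say that $S$ has *spread* $\Lambda\ge1$ if its densities lie in some interval $[d,\Lambda d]$.

**Lemma 7.2 (Densities).**

*(i) Every $i$ satisfies $d_i\tau_i\le2P$.*

*(ii) A set of spread $\Lambda$ has mass at most $2P(1+\ln\Lambda)$.*

*(iii) Some set $S_0\subseteq\{1,\dots,n-1\}$ of spread $4\kappa$ contains all but $3P$ of the total mass.*

*Proof.* (i) Let request $v$ attain $\theta_i$ at age $y\in(0,x_i]$. At time $z$, its age is $y+z-t_i$, which is at least $y\tau_i/x_i$. Superadditivity and $\tau_i\ge x_i$ give

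$$P\ge\lfloor\tau_i/x_i\rfloor f_v(y)\ge\frac{\tau_ik_i}{2x_i}.$$

(ii) Suppose the densities lie in $[d,\Lambda d]$. By (i), each of these episodes lies within $2P/d$ time of $z$. At any time $t<z$ in such an episode, its density is at most $\min\{\Lambda d,\,2P/(z-t)\}$. The episodes have disjoint interiors, so their mass is at most

$$\int_0^{2P/d}\min\{\Lambda d,\ 2P/y\}\,dy=2P(1+\ln\Lambda).$$

(iii) Discard index $n$, whose mass is at most $P$. Discard the indices with $d_i\le P/|J|$, whose mass is also at most $P$.

Next discard the indices with $\tau_i\le|J|/\lceil\kappa\rceil$. Let $v_0$ be an oldest request of $J$. Domination gives $k_i\le\theta_i\le\kappa f_{v_0}(x_i)$. These episodes have total length at most $|J|/\lceil\kappa\rceil$. By superadditivity, their mass is at most

$$\kappa f_{v_0}\big(|J|/\lceil\kappa\rceil\big)\le f_{v_0}(|J|)\le P.$$

By (i), all remaining densities lie between $P/|J|$ and $2\lceil\kappa\rceil P/|J|$. ∎

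**Lemma 7.3 (Reducing the spread).** *Suppose an amplifier with base $G$ outputs at most $Q$ after each of $I_1,\dots,I_{n-1}$. Let $S\subseteq\{1,\dots,n-1\}$ have spread $\Lambda$, and put $\nu=\log_G\Lambda+2$. Then some $S'\subseteq S$ has spread $G^2$, and $S\setminus S'$ has mass at most*

$$Q+\frac\nu G\,(Q+2P).$$

*Proof.* We may assume that $S$ is nonempty. It meets at most $\nu$ classes. Let $c^*$ be the highest, and let $S'$ consist of its members in classes $c^*-1$ and $c^*$.

Fix a class $c\le c^*-2$ that occurs in $S$. Let $e$ be the first index in $\{1,\dots,n-1\}$ whose class is at least $c+2$.

The class-$c$ episodes after $I_e$ have total length at most $\tau_e$, which is at most $2P/G^{c+2}$ by Lemma 7.2(i). Their densities are below $G^{c+1}$. Their mass is therefore at most $2P/G$.

The ranks of the class-$c$ episodes among $I_1,\dots,I_{e-1}$ are all in bucket $c$ when $I_e$ ends. They leave in a single packet. It remains to bound the sum of at most $\nu$ such packets, one for each class.

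If there is any such packet, then $Q\ge2$. Put $j=\lfloor\log_2Q\rfloor$. Exponent $j$ does not fire after any of $I_1,\dots,I_{n-1}$, since that would produce an output of at least $2^{j+1}>Q$. The packets added to its counter during this period thus sum to less than $2^j\le Q$.

A packet $\mu$ that is not added to this counter satisfies $G\mu<2^j\le Q$. Our packets of this kind sum to at most $\nu Q/G$. Adding the three contributions proves the lemma. ∎

*Proof of Theorem 4.1(a).* Start with the set $S_0$ of Lemma 7.2(iii). Apply Lemma 7.3 to the first amplifier, with $Q=\sqrt L\,P$ by (7.2). Since $G_1=2^L=\log_2\kappa$,

$$\nu=\frac{G_1+2}{L}+2=O(G_1/L).$$

This removes mass at most $(\sqrt L+O(1))P$ and leaves a set of spread $G_1^2$.

Apply the lemma again to the second amplifier, with $Q=P$. Now $\nu=2L/\log_2L+2=O(G_2)$. This removes mass $O(P)$ and leaves spread $L^2$. By Lemma 7.2(ii), the remaining mass is $O(P\log L)$.

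Summing over comparator episodes gives

$$B_A\le\big(\sqrt L+O(\log L)\big)D_O.$$

Together with (7.1), Proposition 5.2 now gives the strict factor $L+O(\sqrt L\log L)$. ∎

## 8 A lower bound for linear weights

*Proof of Theorem 4.1(b).* Fix a deterministic algorithm on one page and a number $q>1$. Put $n=\lfloor\log_q\kappa\rfloor$, and assume $n\ge2$.

A *phase* has requests $1,\dots,n+1$, with weights $w_i=q^{i-1}\in[1,\kappa]$. After releasing request $i$ at time $a_i$, wait until the algorithm serves it. This must happen, since the input could end there. Let $\theta_i$ be the penalty paid, and put $c_i=1+\theta_i$. Release request $i+1$ exactly $1/(qw_i)$ time units after that service. Thus

$$w_i(a_{i+1}-a_i)=\theta_i+1/q.$$

We call $c_i$ the *price* of the gap between requests $i$ and $i+1$.

Suppose the comparator serves a run of at least two consecutive requests together, at the arrival of its last request $e$. Let $c^*=1+\theta^*$ be the largest gap price inside the run. Request $i$ of the run has penalty

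$$\sum_{j=i}^{e-1}q^{i-j}(\theta_j+1/q)\le\frac q{q-1}\,(\theta^*+1/q).$$

Including the access, the batch costs at most $\frac q{q-1}c^*$.

Define a value $V\ge1$ for runs recursively. A single request has value one. Split a longer run at a gap of largest price $c^*$, and let $V_1,V_2$ be the values of the two parts. Set

$$V=\min\{c^*,\ V_1+V_2\}.$$

By induction, the run can be served by its last arrival at cost at most $\frac q{q-1}V$.

Let $W$ be the sum of the gap prices inside a run. We claim that

$$W\ge V\log_2V. \tag{8.1}$$

For a single request, both sides vanish. For a longer run, put $\Sigma=V_1+V_2$. Induction and the convexity of $x\log_2x$ give

$$W\ge V_1\log_2V_1+V_2\log_2V_2+c^*\ge\Sigma(\log_2\Sigma-1)+c^*.$$

The function $x(\log_2x-1)$ is increasing for $x\ge1$. Since $\Sigma\ge V$ and $c^*\ge V$, inequality (8.1) follows.

Apply this to the whole phase. The algorithm pays at least $W$, and $W\ge n$. Hence

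$$\frac WV\ge\max\Big\{\log_2V,\ \frac nV\Big\}\ge\log_2n-\log_2\log_2n,$$

as one sees by comparing $V$ with $n/\log_2n$. So the online cost of the phase is at least

$$(1-1/q)(\log_2n-\log_2\log_2n)$$

times the cost of a feasible offline schedule for it.

Start each new phase after the last service of the previous one. All weights remain in $[1,\kappa]$, so domination holds throughout. Repeating phases absorbs any additive constant.

Finally take $q=L$. Then $n=\lfloor2^L/\log_2L\rfloor$, and the displayed factor is $L-O(\log L)$. ∎

## Disclosure of AI-Assisted Research and Writing

This paper was developed and written by Claude, an AI system. No argument relies on computation. The proofs have not been independently refereed or machine-checked.
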